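# A Short Proof of the Occupancy Large Deviation Principle Used in Estimating the Number of Operating Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the large deviation principle for occupancy counts under i.i.d. uniform sampling, with sample size proportional to population size. The theorem is due to Dupuis, Nuzman and Whiting. It underlies the analysis by Budianu, Ben-David and Tong of a Good-Turing estimator for the number of operating sensors. Our proof uses the weak law of large numbers, Jensen's inequality and Fatou's lemma, and quotes no large deviation result. We also show that the exact-limit clause printed with the theorem needs a boundary hypothesis, and we prove a corrected version. For samples smaller than the network, we derive the error exponent of the estimator and a finite-sample bound.

**Index Terms**

occupancy problems, large deviation analysis, Kullback-Leibler distance, Good-Turing estimator, sensor networks.

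## I. INTRODUCTION

### A. The Problem and Operation Setup

An access point receives $n$ packets from a network of $N$ operating sensors. The sender of each packet is chosen uniformly and independently of the others. Let $S_k$ be the number of sensors heard exactly $k$ times, and let $S=N-S_0$. Budianu, Ben-David and Tong [1] estimate $N$ by

$$\hat N=\frac{S}{1-S_1/n}. \tag{1}$$

Their performance analysis rests on one theorem, [1, Theorem 1], which they quote from Dupuis, Nuzman and Whiting [2]. For $n=\lfloor\beta N\rfloor$, it gives a large deviation principle (LDP) for the fractions $S_0/N,\dots,S_I/N$. The rate is the smallest Kullback-Leibler distance to the Poisson distribution, among distributions that have the prescribed fractions and mean $\beta$.

The difficulty is that the packet counts of the sensors are unbounded and must add up to exactly $n$. Our aim is to handle this constraint by elementary means.

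### B. Summary of Results

We prove the LDP for every $\beta>0$ and every $I$, together with the existence and uniqueness of the minimizing distribution. The proof has three short lemmas.

1. The lower bound follows from the law of large numbers, because one extra packet affects only one sensor.
2. The upper bound is one application of Jensen's inequality, to the conditional distribution of the packet count of a single sensor.
3. One subsequence argument completes the upper bound. It also gives the minimizer and the lower semicontinuity of the rate.

The statement in [1] ends with an exact limit for every set that is the closure of its interior. That clause is false as printed, and we give a counterexample. We prove it for all such sets, except those on which the rate has a finite minimum attained only on the hyperplane bounding the feasible region. We also prove it for convex sets that have an interior point of finite rate.

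For $\beta<1$ we then obtain the exponent $J(\beta,c)$ of the estimator (1). Simulations in [1] suggested that $e^{-NJ(\beta,c)}$ might bound the error probability for finite $N$. For $\beta=n/N$, we show that this holds with an extra factor $e\sqrt n$, and that it fails for large $c$ without an extra factor.

### C. Related work and organization

The proof in [2] establishes an LDP for the whole occupancy process, and then identifies the terminal rate by the calculus of variations. Boucheron, Gamboa and Léonard [3] also work at the process level. Both papers obtain sample-path information that Theorem 1 does not contain, and we do not reprove it.

A second route is the method of types, used for related models by Doku-Amponsah and Mörters [4], Doku-Amponsah [5], and Ellis and Ta'asan [6]. It requires Stirling estimates on a growing alphabet and a count of the types. It also requires approximating a distribution by types that have the exact mean and nearly the same entropy. A third route is that of Gamboa, Klein and Prieur [7], who treat scalar conditioned sums through Fourier inversion, a local limit theorem and the Gärtner-Ellis theorem.

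The closest earlier work is that of Trashorras and Wintenberger [8] on the bootstrap. They couple multinomial counts to independent Poisson counts by adding or removing balls, and we use the same coupling. They work with empirical measures in the Wasserstein topology, where the Poisson model calls for a strengthened form of Sanov's theorem. Here no LDP for the Poisson model is quoted or developed, and no topology on measures is introduced. Instead, we apply the averaging argument of Csiszár [9] directly on the event that exactly $n$ packets arrive.

Poissonization is classical. The change of measure in Lemma 1 and the entropy estimate in Lemma 3 are standard techniques; see [10], and [6] for a related compactness statement. Our contribution is to show that these elementary steps alone prove the whole theorem.

Section II sets up the model. Section III states and proves the theorem. Section IV applies it to the estimator, and Section V concludes. The proof for Section IV is in the Appendix.

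## II. THE MODEL

Fix $\beta>0$ and an integer $I\ge0$. Put $n=\lfloor\beta N\rfloor$ and $\mathbb N=\{0,1,\dots\}$. The sender IDs $X_1,X_2,\dots$ are i.i.d. and uniform on $\{1,\dots,N\}$. The vector $T(m)\in\mathbb N^N$ records how often each sensor appears among the first $m$ IDs.

For $y\in\mathbb N^N$, let $L(y)$ be its empirical distribution, so that $L_k(y)\triangleq|\{j:y_j=k\}|/N$. For a distribution $\gamma$ on $\mathbb N$, write

$$\mu(\gamma)\triangleq\sum_k k\gamma_k,\qquad [\gamma]\triangleq\Big(\gamma_0,\dots,\gamma_I,\sum_{k>I}\gamma_k\Big),\qquad \gamma^{\otimes N}(y)\triangleq\prod_{j=1}^N\gamma_{y_j}.$$

The vector $[\gamma]$ lies in the simplex $\Omega_I$ of probability vectors $\omega=(\omega_0,\dots,\omega_I,\omega_{I+})$. We use the maximum norm on $\Omega_I$ and take interiors relative to $\Omega_I$. The occupancy vector is

$$\Gamma^N\triangleq[L(T(n))].$$

Let $\pi_k\triangleq e^{-\beta}\beta^k/k!$ be the Poisson distribution, denoted $\mathcal P_\beta$ in [1]. We abbreviate the Kullback-Leibler distance $D(\gamma\|\pi)$ to

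$$D(\gamma)\triangleq\sum_k\gamma_k\log\frac{\gamma_k}{\pi_k}=\sum_k h_k(\gamma_k),\qquad h_k(x)\triangleq x\log\frac{x}{\pi_k}-x+\pi_k .$$

Each $h_k$ is nonnegative, continuous and strictly convex on $[0,\infty)$. With $\inf\emptyset=\infty$, define

$$F(\beta,\omega)\triangleq\{\gamma:[\gamma]=\omega,\ \mu(\gamma)=\beta\},\qquad \mathcal J(\omega)\triangleq\inf_{\gamma\in F(\beta,\omega)}D(\gamma).$$

The feasibility condition of [1] is $\ell(\omega)\le\beta$, where $\ell(\omega)\triangleq\sum_{i\le I}i\omega_i+(I+1)\omega_{I+}$. We have

$$\mathcal J(\omega)<\infty\iff F(\beta,\omega)\ne\emptyset\iff \ell(\omega)=\beta\ \text{ or }\ \big(\ell(\omega)<\beta\text{ and }\omega_{I+}>0\big). \tag{2}$$

Indeed, $\mu(\gamma)\ge\ell([\gamma])$, with equality if $\gamma$ has no mass above $I$. This shows that the last condition is necessary. When it holds, the mass $\omega_{I+}$ can be placed on at most two adjacent integers above $I$ so that the mean is $\beta$. The resulting distribution has finite support, and hence finite $D$.

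## III. THE LARGE DEVIATION PRINCIPLE FOR OCCUPANCY PROBLEMS

### A. The Statement

*Theorem 1:* Let $\beta>0$ and $I\ge 0$.

(a) The function $\mathcal J$ is convex and has compact level sets. Whenever $F(\beta,\omega)$ is nonempty, $D$ has a unique minimizer in it.

(b) The sequence $\Gamma^N$ satisfies the LDP with rate $\mathcal J$. That is, for every $A\subset\Omega_I$,

$$-\inf_{A^\circ}\mathcal J\le\liminf_{N\to\infty}\frac1N\log\mathbb P\{\Gamma^N\in A\}\le\limsup_{N\to\infty}\frac1N\log\mathbb P\{\Gamma^N\in A\}\le-\inf_{\bar A}\mathcal J .$$

(c) Let $A$ be the closure of its interior. Then

$$\lim_{N\to\infty}\frac1N\log\mathbb P\{\Gamma^N\in A\}=-\inf_A\mathcal J, \tag{3}$$

except possibly when the infimum is finite and attained only on the hyperplane $\ell=\beta$. Even in that case, (3) holds if $A$ is convex and $\mathcal J$ is finite at some point of $A^\circ$. □

The exception in (c) is absent from [1], but it cannot be dropped. Take $I=1$, an irrational $\beta\in(0,1)$, and $A=\{\ell\ge\beta\}$, which is the closure of its interior. Since $\ell(\Gamma^N)\le n/N<\beta$, the probability in (3) is zero for every $N$. Yet $A$ contains $(1-\beta,\beta,0)$, which has finite rate by (2).

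### B. Background: a Poisson Number of Packets

Let $M$ be Poisson with mean $\beta N$, independent of the IDs, and put $Y\triangleq T(M)$. We need three facts.

First, the coordinates of $Y$ are i.i.d. with distribution $\pi$. Indeed, if $\sum_jy_j=m$, then

$$\mathbb P\{Y=y\}=e^{-\beta N}\frac{(\beta N)^m}{m!}\cdot\frac{m!}{N^m\prod_jy_j!}=\pi^{\otimes N}(y).$$

Second, each packet changes the count of only one sensor, so

$$\|\Gamma^N-[L(Y)]\|\le|M-n|/N. \tag{4}$$

Third, $n$ is a most likely value of $M$, because $\mathbb P\{M=m\}/\mathbb P\{M=m-1\}=\beta N/m$. By Markov's inequality, the integers in $[0,2\beta N]$ carry at least half of the probability. Hence

$$\mathbb P\{M=n\}\ge\frac1{4\beta N+2}. \tag{5}$$

### C. Three Lemmas

*Lemma 1:* Let $\mu(\gamma)=\beta$, $D(\gamma)<\infty$ and $\delta>0$. For all large $N$,

$$\mathbb P\{\|\Gamma^N-[\gamma]\|<2\delta\}\ge\tfrac12e^{-N(D(\gamma)+\delta)}.$$

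*Proof:* Let $G$ be the set of $y\in\mathbb N^N$ such that

$$\|[L(y)]-[\gamma]\|<\delta,\qquad\Big|\sum_jy_j-n\Big|<\delta N,\qquad\gamma^{\otimes N}(y)\le e^{N(D(\gamma)+\delta)}\pi^{\otimes N}(y).$$

By the weak law of large numbers, each condition has probability tending to one under $\gamma^{\otimes N}$. For the third, the law is applied to $\log(\gamma_{y_j}/\pi_{y_j})$. This variable has mean $D(\gamma)<\infty$, and its negative part is integrable because $\gamma_k\log(\pi_k/\gamma_k)\le\pi_k$. Thus, for large $N$,

$$\mathbb P\{Y\in G\}=\pi^{\otimes N}(G)\ge\tfrac12e^{-N(D(\gamma)+\delta)}.$$

If $Y\in G$, then $|M-n|<\delta N$, and (4) gives $\|\Gamma^N-[\gamma]\|<2\delta$. □

*Lemma 2:* Let $C\subset\Omega_I$ be convex, with $\mathbb P\{\Gamma^N\in C\}>0$. There is a distribution $q$ with $[q]\in C$ and $\mu(q)=n/N$ such that

$$\mathbb P\{M=n\}\,\mathbb P\{\Gamma^N\in C\}\le e^{-ND(q)}.$$

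*Proof:* The left side equals $\mathbb P\{Y\in E\}$, where $E$ is the finite set of $y$ with $\sum_jy_j=n$ and $[L(y)]\in C$. Take

$$q\triangleq\mathbb E[L(Y)\mid Y\in E].$$

Then $[q]\in C$ and $\mu(q)=n/N$. Also, $q_{y_j}>0$ for all $y\in E$ and all $j$. Since $\prod_j(q_{y_j}/\pi_{y_j})=\exp\big(N\sum_kL_k(y)\log(q_k/\pi_k)\big)$, Jensen's inequality gives

$$1\ge q^{\otimes N}(E)=\mathbb P\{Y\in E\}\ \mathbb E\Big[\prod_j\frac{q_{Y_j}}{\pi_{Y_j}}\ \Big|\ Y\in E\Big]\ge\mathbb P\{Y\in E\}\,e^{ND(q)}.\qquad\square$$

*Lemma 3:* Let $q^{(r)}$ be distributions with $\mu(q^{(r)})\to\beta$ and $d\triangleq\liminf_rD(q^{(r)})<\infty$. There is a distribution $\gamma$ with $\mu(\gamma)=\beta$ and $D(\gamma)\le d$ such that $[q^{(r)}]\to[\gamma]$ along a subsequence.

*Proof:* Pass to a subsequence on which $D(q^{(r)})$ is bounded and tends to $d$, and on which each $q^{(r)}_k$ has a limit $\gamma_k$. The function $x\mapsto sx-h_k(x)$ is largest at $x=\pi_ke^s$, so $sx\le h_k(x)+\pi_ke^s$. Taking $s=\theta k$ with $\theta>0$ and summing, we get

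$$\sum_{k>K}kq^{(r)}_k\le\frac1\theta\Big(D(q^{(r)})+\sum_{k>K}\pi_ke^{\theta k}\Big).$$

The Poisson series converges for every $\theta$. Choosing first $\theta$ and then $K$ large therefore makes the right side arbitrarily small, uniformly in $r$. Hence $\gamma$ has total mass one and mean $\beta$, and $[q^{(r)}]\to[\gamma]$. Fatou's lemma, applied to the terms $h_k(q_k^{(r)})\ge0$, gives $D(\gamma)\le d$. □

### D. Proof of Theorem 1

*Part (a).* Lemma 3, applied to a minimizing sequence in $F(\beta,\omega)$, gives a minimizer. The constraints are linear and $D$ is strictly convex where it is finite. So the minimizer is unique and $\mathcal J$ is convex.

Suppose that $\omega^{(r)}\to\omega$ and $\mathcal J(\omega^{(r)})\le a<\infty$. Lemma 3, applied to the corresponding minimizers, gives $\mathcal J(\omega)\le a$. The level sets are thus closed in the compact set $\Omega_I$.

*Part (b).* For the lower bound, take $\omega\in A^\circ$ of finite rate, apply Lemma 1 to its minimizer, and let $\delta\to0$.

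For the upper bound, we may ignore those $N$ for which $\mathbb P\{\Gamma^N\in A\}=0$. The vector $\Gamma^N$ has at most $(N+1)^{I+1}$ values. Apply Lemma 2 to the singleton consisting of its most likely value in $A$. With (5), this gives $q^{(N)}$ such that $[q^{(N)}]\in A$, $\mu(q^{(N)})=n/N\to\beta$, and

$$\mathbb P\{\Gamma^N\in A\}\le(N+1)^{I+1}(4\beta N+2)\,e^{-ND(q^{(N)})}.$$

By Lemma 3, $\liminf_N D(q^{(N)})\ge\inf_{\bar A}\mathcal J$. This proves the LDP.

*Part (c).* By (b), it suffices to show that $\inf_{A^\circ}\mathcal J\le\inf_A\mathcal J$. We may assume that the right side is finite. By (a), it is then attained at some $\omega\in A$.

Suppose that $\omega$ can be chosen off the hyperplane. By (2), $\ell(\omega)<\beta$ and $\omega_{I+}>0$. For $0<\varepsilon<1$, the simplex

$$U_\varepsilon\triangleq(1-\varepsilon)\omega+\varepsilon\Omega_I=\{\omega'\in\Omega_I:\omega'\ge(1-\varepsilon)\omega\text{ coordinatewise}\}$$

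is a neighborhood of $\omega$, so it meets $A^\circ$. Using (2), fix $\varepsilon$ so small that $\mathcal J$ is finite at the vertices of $U_\varepsilon$. By convexity, $\mathcal J$ is bounded on $U_\varepsilon$ by some $B<\infty$. For $0<s<1$, it is therefore at most $(1-s)\mathcal J(\omega)+sB$ on $U_{s\varepsilon}=(1-s)\omega+sU_\varepsilon$. Let $s\to0$.

Finally, suppose that $A$ is convex and that $\omega'\in A^\circ$ has finite rate. Then $(1-s)\omega+s\omega'$ lies in $A^\circ$ and has rate at most $(1-s)\mathcal J(\omega)+s\mathcal J(\omega')$. Again let $s\to0$. □

## IV. THE ERROR EXPONENT FOR ESTIMATION OF THE NUMBER OF OPERATING SENSORS

Take $I=1$, $0<\beta<1$, and $c>0$ with $c\ne1$. We read (1) as $\hat N=\infty$ when $S_1=n$. The error event is $\mathcal E_N\triangleq\{\hat N/N\ge c\}$ if $c>1$, and $\mathcal E_N\triangleq\{\hat N/N\le c\}$ if $c<1$. Define the affine functions

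$$g_b(\omega)\triangleq\operatorname{sgn}(c-1)\Big(1-\omega_0-c\big(1-\omega_1/b\big)\Big),\qquad b>0 .$$

For $n\ge1$ we have $\mathcal E_N=\{g_{n/N}(\Gamma^N)\ge0\}$. The exponent in [1, (16)] is

$$J(\beta,c)\triangleq\inf\{\mathcal J(\omega):g_\beta(\omega)\ge0\}.$$

*Proposition 1:* Let $0<\beta<1$, $c>0$ and $c\neq1$.

(a) We have $\lim_{N\to\infty}\frac1N\log\mathbb P(\mathcal E_N)=-J(\beta,c)$.

(b) If $\beta N=n$ is an integer, then $\mathbb P(\mathcal E_N)\le e\sqrt n\ e^{-NJ(\beta,c)}$.

(c) For fixed $1\le n<N$ and $\beta=n/N$, we have $\mathbb P(\mathcal E_N)>e^{-NJ(\beta,c)}$ for all sufficiently large $c$.

The proof is given in the Appendix. □

Part (c) shows that the inequality observed in simulations in [1, (25)] does not hold for all parameters. Part (b) turns any lower bound on $J(\beta,c)$ into a finite-sample guarantee. The closed-form estimates of $J(\beta,c)$ in [1, Propositions 1–3] concern a deterministic optimization problem, and we do not revisit them.

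## V. CONCLUSIONS

For i.i.d. uniform sampling with $n=\lfloor\beta N\rfloor$, the occupancy LDP follows from three elementary lemmas. The constraint on the total number of packets needs no fine estimate. In the lower bound it only has to hold approximately, by (4). In the upper bound it is linear, so it survives the averaging that defines $q$. Since Lemma 2 holds for every $N$, the same argument bounds the error probability of the estimator at finite sample sizes $n<N$.

## APPENDIX

### Proof of Proposition 1

*Part (a).* The functions $g_{n/N}$ converge to $g_\beta$ uniformly on $\Omega_1$. For those $N$ with $\mathbb P(\mathcal E_N)>0$, apply Lemma 2 to the convex set $\{g_{n/N}\ge0\}$ to obtain $q^{(N)}$. Any limit $\gamma$ supplied by Lemma 3 satisfies $g_\beta([\gamma])\ge0$. Hence $\liminf_N D(q^{(N)})\ge J(\beta,c)$, and (5) gives the upper bound.

If $g_\beta(\omega)>0$, then $g_{n/N}>0$ on a fixed neighborhood of $\omega$ for all large $N$. Theorem 1(b) therefore gives

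$$\liminf_{N\to\infty}\frac1N\log\mathbb P(\mathcal E_N)\ge-\inf\{\mathcal J(\omega):g_\beta(\omega)>0\}.$$

By the segment argument at the end of Section III, this infimum equals $J(\beta,c)$ provided that some point of finite rate has $g_\beta>0$. For $c>1$, take $(1-\beta,\beta,0)$. For $c<1$, take $(1-\beta/k,0,\beta/k)$ with an integer $k>\max(2,\beta/c)$. Both points have finite rate by (2).

*Part (b).* Apply Lemma 2 to $\{g_\beta\ge0\}$, assuming that $\mathbb P(\mathcal E_N)>0$. The resulting $q$ has mean exactly $\beta$, so $D(q)\ge J(\beta,c)$. The standard inequality $n!\le e\sqrt n\,(n/e)^n$ gives

$$\mathbb P\{M=n\}=\frac{(n/e)^n}{n!}\ge\frac1{e\sqrt n}.$$

*Part (c).* The only distribution with mean $\beta$ and $\gamma_1\ge\beta$ is $(1-\beta,\beta,0,\dots)$. Its distance $D$ equals

$$J_\infty\triangleq\beta+(1-\beta)\log(1-\beta)=-\int_0^\beta\log(1-x)\,dx .$$

This distribution satisfies $g_\beta\ge0$ for every $c>1$, so $J(\beta,c)\le J_\infty$. Conversely, $g_\beta(\omega)\ge0$ forces $\omega_1\ge\beta(1-1/c)$. Lemma 3, applied to minimizers along any sequence $c\to\infty$, then shows that $J(\beta,c)\to J_\infty$.

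For every $c>1$, the event $\mathcal E_N$ occurs whenever all $n$ senders are distinct. Since $\log(1-x)$ is strictly decreasing,

$$\mathbb P(\mathcal E_N)\ge\prod_{i=0}^{n-1}\Big(1-\frac iN\Big)>e^{-NJ_\infty}.$$

The product does not depend on $c$, so it exceeds $e^{-NJ(\beta,c)}$ for all large $c$. □
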